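# Quadratic-risk equivalence of group testing data and their semi-local approximation for large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-local methods for group testing regression treat the other members of an individual's group as background noise. We ask how much information this overlooks, by comparing the pooled experiment with one in which the members of a group are independent given its test result. Suppose that grouping is random, tests are error free, the prevalence is known up to a constant factor, and the expected number of cases per group is bounded. Suppose also that individual risks are at most 1/2 and relative risks are at most of order $\rho$ times the group size, with $\rho$ bounded. We prove that the quadratic risk function of any estimator of a bounded target in either experiment can be matched in the other, using $1+O(\sqrt\rho)$ times as many groups, up to an explicit remainder. For $\rho=(\log n)^{-2}$, where $n$ is of the order of the expected number of cases, the remainder is smaller than every power of $1/n$. No restriction is placed on smoothness or dimension, and the result holds in cases where Le Cam equivalence fails. As an application, we find the order of the number of tests needed to compare two prevalence curves on finitely many strata, when group sizes are inversely proportional to a bound on the prevalence.

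**Keywords:** group testing; nonparametric binary regression; comparison of experiments; minimax risk; equality of regression curves

**AMS Subject Classifications:** 62B15; 62G08; 62G10

## 1. Introduction

When an infection is rare, laboratories save assays by testing mixtures of specimens. The status $Y_{ij}$ of individual $i$ in group $j$ then stays hidden. One records only the covariates $X_{ij}$ and the group result $Y_j^*=\max_iY_{ij}$, and wishes to learn about $p(x)=P[Y=1|X=x]$.

For randomly formed groups, Delaigle and Meister (2011) estimated $p$ by smoothing the group results against one covariate at a time. Wang, Zhou, and Kulasekera (2013) observed that localising the full likelihood produces a multivariate smoothing problem. They proposed a semi-local likelihood, in which members outside the smoothing window are given an average risk, and proved that the resulting estimator is asymptotically normal. They closed by asking for tests of the equality of curves from different populations. Delaigle and Hall (2012) allowed the group size to grow as the prevalence falls, and compared random with homogeneous grouping. Later work treats index models (Wang, McMahan, Gallagher, and Kulasekera 2014), dilution (Delaigle and Hall 2015) and aggregated covariates (Delaigle and Zhou 2015).

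These results concern particular targets in smooth models. They do not say whether the dependence among the members of a positive group matters for other targets, for rough curves or in high dimensions. Nor do they give a general way of proving lower bounds. In the multiple-instance learning literature, Blum and Kalai (1998) reduced learning from random groups to learning with one-sided label noise. That reduction goes in one direction, and concerns learnability rather than exact risks. The classical equivalence theorems (Brown and Low 1996; Nussbaum 1996; Grama and Nussbaum 1998) transfer risks in both directions, but require smoothness.

Here we give a two-sided comparison that requires none. We introduce a semi-local experiment, consisting of the test results and two independent and identically distributed (i.i.d.) samples of covariates. Suppose that groups are large compared with the relative risks and contain a bounded expected number of cases. Under the conditions of Appendix 1, the two experiments then attain the same quadratic risk functions, up to a vanishing relative change in the number of groups and a small remainder. Since this holds estimator by estimator and at every parameter value, it carries over minimax constants, Bayes risks and oracle inequalities alike. We also show that Le Cam equivalence can fail once the expected number of cases greatly exceeds the squared group size. Finally, we use the comparison to settle the two-population problem, up to constants, for a stratified covariate and groups of size inversely proportional to the prevalence bound.

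Section 2 defines the experiments and states the main results. Section 3 treats the comparison of two populations, and Section 4 discusses limitations. The conditions and complete proofs are in the appendices.

## 2. The semi-local experiment

Let the pairs $(X_{ij},Y_{ij})$ be i.i.d., where $X_{ij}$ has an unknown law $F$ on an arbitrary measurable space. Consider $J$ groups of size $k\ge2$, and put
$$q=1-p,\qquad \delta=\int p\,dF,\qquad q_*=1-\delta,\qquad \pi=P[Y_j^*=1]=1-q_*^k .$$
The *pooled experiment* $\mathcal P(J)$ consists of all the $X_{ij}$ and $Y_j^*$. Averaging over the other members of a group gives
$$P[Y_j^*=0|X_{ij}]=q_*^{k-1}q(X_{ij}). \tag{1}$$
As its window shrinks, the semi-local likelihood assigns this probability to a group with one member in the window. By Equation (1), the laws of one member's covariate given $Y_j^*=0$ and given $Y_j^*=1$ are
$$dG_0=\frac{q}{q_*}\,dF,\qquad dG_1=\frac{1-q_*^{k-1}q}{\pi}\,dF .$$
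In the *semi-local experiment* $\mathcal S(J)$, the $Y_j^*$ are again independent Bernoulli($\pi$) variables. Given these, all the $X_{ij}$ are independent, with laws $G_{Y_j^*}$. Thus Equation (1) is kept, and all other dependence within a group is removed.

To cover unequal sizes and several populations, we allow $K$ independent classes of groups. Class $l$ has $J_l$ groups of size $k_l$ from a population $(F_l,p_l)$, and $J=(J_1,\dots,J_K)$. The parameter $\theta=(F_l,p_l)_{l\le K}$ ranges over an arbitrary set $\Theta$, so the populations may coincide or be linked in any way. Groups of size one have the same law in both experiments and can be added freely.

The conditions, listed in Appendix 1, involve a constant $\Lambda$ and, for each class, known numbers $\delta_0$ and $\rho\le\Lambda$. Write $\lambda=k\delta_0$.

- Condition 1 says that $\delta_0/\Lambda\le\delta\le\delta_0$ and $\lambda\le\Lambda$.
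- Condition 2 says that $p\le1/2$ and $p/\delta_0\le\rho k$.
- Condition 3, which is optional, says that $p\ge\delta_0/\Lambda$.

The target is any map $\tau$ from $\Theta$ into a closed convex subset, of diameter $D$, of a separable Hilbert space. Estimators take values in this subset and may be randomised. Examples are $p(x)$ at a point, the whole curve in an $L^2$ norm, a nonlinear functional of $(F,p)$, and the indicator of a hypothesis.

**THEOREM 2.1** *Assume conditions 1 and 2. There are constants $c,C>0$, depending only on $\Lambda$, with the following property. Put $J_l'=\lceil(1+C\sqrt{\rho_l})J_l\rceil$. For every estimator $\hat\tau$ in $\mathcal P(J)$ there is an estimator $\tilde\tau$ in $\mathcal S(J')$, and for every estimator $\hat\tau$ in $\mathcal S(J)$ there is an estimator $\tilde\tau$ in $\mathcal P(J')$, such that for all $\theta\in\Theta$,*
$$E_\theta\|\tilde\tau-\tau(\theta)\|^2\le E_\theta\|\hat\tau-\tau(\theta)\|^2+CD^2\sum_{l=1}^K\left\{e^{-cJ_l\lambda_l\rho_l^{3/2}}+J_l\lambda_le^{-c/\rho_l}\right\}. \tag{2}$$
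*The second term in braces can be omitted if condition 3 holds, or if $\hat\tau$ is an estimator in $\mathcal S(J)$.*

Since $\rho$ is only an upper bound, it may be increased to balance the terms in Equation (2). Let $\mathcal R$ denote either the minimax quadratic risk over $\Theta$ or the Bayes quadratic risk for a given prior.

**COROLLARY 2.2** *Let $K=1$ and $n=J\lambda\to\infty$. Assume conditions 1 and 2 with fixed $\Lambda$ and $\rho=(\log n)^{-2}$. There are $J_\pm=\{1+O(1/\log n)\}J$ such that, for every $r>0$,*
$$\mathcal R\{\mathcal S(J_+)\}-O(D^2n^{-r})\le\mathcal R\{\mathcal P(J)\}\le\mathcal R\{\mathcal S(J_-)\}+O(D^2n^{-r}).$$
*If $\delta$ is known, the same holds with $\mathcal S(J_\pm)$ replaced by $kJ_\pm$ i.i.d. pairs $(X,W)$, where $X\sim F$, $W$ is binary, and $P[W=0|X]=q_*^{k-1}q(X)$.*

With known prevalence, therefore, pooling has the same effect on quadratic risks as testing everyone individually with false-positive probability $1-q_*^{k-1}$. For bounded relative risks, groups of size a large multiple of $(\log n)^2$ suffice. The curve may jump or vanish, and the covariate space, parameter set and target may all change with $n$.

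*Remark 1* Under conditions 1–3 with $\rho=\Lambda$, Theorem 2.1 gives equivalence up to a constant factor in the number of groups. This allows relative risks of the order of the group size. Without condition 3, some extra remainder is needed. To see this, fix $k$ and let $X$ be uniform on $\{0,1,2\}$. Let $p(0)=0$ and $p(2)\in\{0,t\}$, with $p(1)$ adjusted to keep $\delta$ fixed. A positive group with no member at 1 has probability of order $t$ under one hypothesis and zero under the other. So $O(t^{-1})$ pooled groups distinguish them as $t\to0$. In $\mathcal S$ the chi-squared divergence per group is $O(t^2)$, and of order $t^{-2}$ groups are required.

The usual way to prove a result like Theorem 2.1 is to simulate one data set from the other. The next theorem shows when this is possible.

**THEOREM 2.3** *Let $K=1$. The constants below depend only on $\Lambda$.*

*(a) Under conditions 1 and 2, the laws of the data in $\mathcal P(J)$ and $\mathcal S(J)$ are within total variation distance $C\rho\sqrt{J\lambda}$.*

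*(b) Let $F$ be uniform on $[0,1)$ and $p=\delta_0(1+\sigma/2)$, where $\delta_0\le1/3$, $\lambda\le\Lambda$, and $\sigma$ ranges over all measurable functions with values $\pm1$ and integral zero. Let $k\ge C$. For every $J'$ and every Markov kernel applied to $\mathcal S(J')$, the supremum over $\sigma$ of the total variation distance between the output and the data of $\mathcal P(J)$ is at least $1-Ck^2/(J\lambda)$.*

The family in (b) satisfies conditions 1–3 with $\rho=3/(2k)$. As $k\to\infty$, its two experiments are asymptotically equivalent in Le Cam's sense if $J\lambda/k^2\to0$. If $J\lambda/k^2\to\infty$, no amount of semi-local data can simulate the pooled data, yet Theorem 2.1 still applies.

We therefore replace each positive group by a random *signed* measure. It is exactly unbiased for the law of a positive group in the other experiment, and it does not increase second moments, apart from a small exceptional term. This property passes to products, so the small discrepancies between groups do not add up as they do in total variation. Signed kernels were used by Lou, Bresler, and Pananjady (2024), who convert them into Markov kernels. Comparisons that pass to products without a Markov kernel are familiar from the 'less noisy' order of information theory (see Makur and Polyanskiy 2018). Our construction also uses an expansion of Hoeffding (1948) type and the unbiased estimation of a series from one random term (Rhee and Glynn 2015).

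## 3. Testing the equality of two curves

### 3.1. The number of pooled tests

Let the covariate take values in $\{1,\dots,m\}$. Population $a=1,2$ has an arbitrary unknown covariate law $F_a$ and an arbitrary curve $p_a$, with prevalence $\delta_a\le\delta_0$. We test $p_1=p_2$ against
$$\sum_{x=1}^m\min\{F_1(x),F_2(x)\}\,|p_1(x)-p_2(x)|\ge\varepsilon\delta_0. \tag{3}$$
The weight confines the comparison to the overlap of the two populations. Let $J^*(k)$ be the least number of random groups of size $k$, per population, for which some test has both error probabilities uniformly at most 1/3.

**THEOREM 3.1** *There is a universal $\varepsilon_0>0$ such that the following hold, with universal constants, for $m\ge4$, $0<\delta_0\le1/5$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) If $1/2\le k\delta_0\le2$, then*
$$J^*(k)\asymp\max\left\{\frac{m^{1/2}}{\delta_0\varepsilon^2},\ \min\left(\frac{m^{7/8}}{\varepsilon},\ \frac{m^{6/7}}{\delta_0^{1/7}\varepsilon^{8/7}}\right)\right\}.$$

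*(b) Individual testing requires*
$$J^*(1)\ge\frac{c}{\delta_0}\max\left\{\frac{m^{1/2}}{\varepsilon^2},\ \min\left(\frac{m^{7/8}}{\varepsilon},\ \frac{m^{6/7}}{\varepsilon^{8/7}}\right)\right\}.$$

The exponents of $m$ come from the work of Canonne, Diakonikolas, Kane, and Stewart (2018) on conditional independence testing with individual data. We use their test and adapt their hard instances. Their lower bound relies on independence across strata, which pooling destroys. Theorem 2.1 restores it.

### 3.2. Comparison with individual testing

The variance calculation of Delaigle and Hall (2012, Section 3.4) indicates that, for estimating a smooth curve, a random group is worth about as much as one individual test. For comparing curves it can be worth much more. With $k$ as in part (a), Theorem 3.1 always gives $J^*(k)\le CJ^*(1)$, and it gives
$$J^*(k)\le C\delta_0^{6/7}J^*(1)\qquad\text{when }m\ge(\varepsilon\delta_0)^{-8/3}.$$
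This comparison counts assays only. The pooled design records $k$ covariates per assay.

## 4. Discussion

Under conditions 1 and 2 with small $\rho$, and up to the remainder in Equation (2), quadratic-loss problems for random groups reduce to problems about i.i.d. samples. In this sense the simplification behind the semi-local likelihood neither loses nor creates information. This is a statement about experiments, and does not say that a particular semi-local estimator is efficient. The transferred estimator may be expensive to compute, and we do not know whether the order $\sqrt\rho$ is optimal. For tests, the theorem preserves error probabilities only up to a factor of four and the remainder. Imperfect assays and retesting are not covered.

## Appendix 1. Regularity conditions

Fix $\Lambda\ge2$. Each class has known numbers $\delta_0>0$ and $\rho\in(0,\Lambda]$, and $\lambda=k\delta_0$. Each condition is imposed on every class and every $\theta\in\Theta$.

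(1) $\lambda\le\Lambda$ and $\delta_0/\Lambda\le\delta\le\delta_0$.

(2) $p(x)\le\min\{1/2,\rho\lambda\}$ for all $x$.

(3) $p(x)\ge\delta_0/\Lambda$ for all $x$.

## Appendix 2. Notation and preliminary bounds

We work within one class, under conditions 1 and 2. The constants $c,C$ depend only on $\Lambda$ and may change between occurrences. Write $\mu(\psi)=\int\psi\,d\mu$, $\mu^k$ for the $k$-fold product of $\mu$, and $\mathrm e_x$ for the point mass at $x$. The functions $\phi,\psi$ are bounded and measurable.

The covariate vector of a negative group has law $G_0^k$ in both experiments. That of a positive group has law $G_1^k$ in $\mathcal S$, and we denote its law in $\mathcal P$ by $P_+$. Put
$$H=\frac{dG_1}{dG_0}-1=\frac{p-\delta}{\pi q},\qquad Q(\mathbf x)=\prod_{i=1}^kq(x_i),\qquad \mathcal B=\Big\{\mathbf x:\sum_ip(x_i)<\frac{\lambda}{4\Lambda}\Big\}.$$
Then $F=G_0+\pi(G_1-G_0)$ and $\prod_i\{1+\pi H(x_i)\}=(1-\pi)/Q(\mathbf x)$. Define signed measures $D_j$ by
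$$\{G_0+s(G_1-G_0)\}^k=\sum_{j\ge0}s^jD_j .$$
From $F^k=\pi P_++(1-\pi)G_0^k$ we obtain
$$\frac{dP_+}{dG_0^k}=\frac{1-\pi}{\pi}\,\frac{1-Q}{Q},\qquad R:=P_+-G_1^k=\sum_{j\ge2}(\pi^{j-1}-1)D_j. \tag{A1}$$

**LEMMA A1**

*(a) $c\lambda\le\pi\le\lambda$, $1-\pi\ge c$ and $1/k\le C\rho$.*

*(b) $H\ge-\min(2/3,C/k)$, $|H|\le C\rho$, $G_0(|H|)\le C/k$ and $kG_0(H^2)\le C\rho$.*

*(c) $G_0^k\le CG_1^k$ and $P_+\le(1+C\rho)G_1^k$.*

*(d) $G_0^k\le CP_+$ outside $\mathcal B$, and $G_0^k(\mathcal B)\le e^{-c/\rho}$. Under condition 3, $\mathcal B$ is empty.*

*Proof* (a) We have $k\delta/(1+k\delta)\le\pi\le k\delta$. Since $\delta\le1/2$, also $1-\pi\ge4^{-k\delta}$. Finally, $\delta_0/\Lambda\le\delta\le\rho k\delta_0$.

(b) As $H$ increases with $p$, we have $H\ge-\delta/\pi$. Here $\pi\ge\delta(2-\delta)\ge3\delta/2$ and $\pi\ge ck\delta$. The other bounds follow from $|H|\le2|p-\delta|/\pi$ and $G_0\le2F$.

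(c) The first bound follows from the lower bound on $H$. For the second, fix $\mathbf x$ and put, for $0\le t\le1$,
$$\Phi(t)=\prod_i\{1+tH(x_i)\},\qquad a_i=\frac{H(x_i)}{1+tH(x_i)},\qquad A=\sum_ia_i .$$
By (b), $|a_i|\le C\rho$, the negative parts of the $a_i$ sum to at most $C$, and $\Phi(t)\le C\Phi(1)$. Hence
$$\Phi''/\Phi=A^2-\sum_ia_i^2\ge A^2-C\rho(|A|+C)\ge-C\rho .$$
Thus $\Phi''\ge-C\rho\Phi(1)$ on $[0,1]$, so $\Phi(\pi)\le1-\pi+\pi(1+C\rho)\Phi(1)$. The claim follows because $P_+$ and $G_1^k$ have $G_0^k$-densities $\{\Phi(\pi)-1+\pi\}/\pi$ and $\Phi(1)$.

(d) Outside $\mathcal B$ we have $Q\le e^{-\lambda/(4\Lambda)}$, so the first claim follows from Equation (A1). Under $G_0^k$, the variables $p(X_i)/(\rho\lambda)$ are independent and lie in $[0,1]$, and their sum has mean at least $1/(2\Lambda\rho)$. Chernoff's inequality gives the second claim. The third is immediate. ∎

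All random measures below have finite support, real or complex weights, and square-integrable total variation.

**LEMMA A2**

*(a) Let $\hat\mu_1,\dots,\hat\mu_r$ be independent, with $E|\hat\mu_i(\phi)|^2\le\beta_i(|\phi|^2)$ for all $\phi$, where the $\beta_i$ are finite positive measures. Then $E|(\bigotimes_i\hat\mu_i)(\psi)|^2\le(\bigotimes_i\beta_i)(|\psi|^2)$ for all $\psi$.*

*(b) Let $b$ be a probability measure. Suppose that $\hat\mu$ has total mass one and mean $(1+h)b$, and that $\operatorname{Var}\hat\mu(\phi)\le\gamma\, b(|\phi|^2)$ for all $\phi$, where $\gamma<1$. Then the product $M$ of $k$ independent copies of $\hat\mu$ satisfies*
$$E|M(\psi)|^2\le\exp\left\{\frac{k\,b(|h|^2)}{1-\gamma}\right\}b^k(|\psi|^2).$$

*Proof* (a) Condition on $\hat\mu_2,\dots,\hat\mu_r$, apply the bound for $\hat\mu_1$, exchange the expectation with the $\beta_1$-integral, and repeat.

(b) Put $\phi_0=\phi-b(\phi)$. Since $\hat\mu(\phi)=b(\phi)+\hat\mu(\phi_0)$,
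$$E|\hat\mu(\phi)|^2\le|b(\phi)+b(h\phi_0)|^2+\gamma\, b(|\phi_0|^2).$$
By the Cauchy–Schwarz inequality, the first term is at most
$$\{1+b(|h|^2)/(1-\gamma)\}\{|b(\phi)|^2+(1-\gamma)b(|\phi_0|^2)\}.$$
So $E|\hat\mu(\phi)|^2\le\{1+b(|h|^2)/(1-\gamma)\}\,b(|\phi|^2)$. Now use (a). ∎

## Appendix 3. Proof of Theorem 2.1

We call the experiment that we observe the *source*. Let $\Pi$ be the law of a positive group in the other experiment. Thus $\Pi=P_+$ for source $\mathcal S$, and $\Pi=G_1^k$ for source $\mathcal P$.

We first suppose that, besides $J$ base groups, we have three independent infinite streams from the source: positive groups, negative groups and unsorted groups. Every request below is met with fresh data. Step 6 removes this supposition. No construction depends on $\theta$.

**Step 1. Estimating $D_j$.** Take $T\ge1$ positive and $8T$ negative groups. Let $\hat G_{1i}$ and $\hat G_{0i}$ be the empirical laws of their $i$th members. For $j\ge1$, let $U_j$ be the coefficient of $s^j$ in
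$$\bigotimes_{i=1}^k\{\hat G_{0i}+s(\hat G_{1i}-\hat G_{0i})\}. \tag{A2}$$
It has total mass zero. If the positive groups have law $G_1^k$, the factors are independent, so $EU_j=D_j$. We claim that in this case
$$EU_j(\psi)^2\le C^j(1/T+\rho/j)^j\,G_0^k(\psi^2). \tag{A3}$$
Let $s$ be complex with $|s|^2=c_1/(1/T+\rho/j)$. Each factor has mean $(1+sH)G_0$. Its variance at $\phi$ is at most
$$\left\{\frac{|1-s|^2}{8T}+\frac{C|s|^2}{T}\right\}G_0(|\phi|^2)\le\frac12G_0(|\phi|^2)$$
if $c_1$ is small enough. Also $k|s|^2G_0(H^2)\le Cj$. By Lemma A2(b), the integral of $\psi$ against (A2) has second moment at most $e^{Cj}G_0^k(\psi^2)$. Averaging over the circle of radius $|s|$ and using Parseval's identity gives (A3).

**Step 2. Estimating $R$.** From either source we construct $\hat R$, of total mass zero, with
$$E\hat R=R,\qquad E\hat R(\psi)^2\le C\rho^2G_0^k(\psi^2). \tag{A4}$$
It suffices to find, for each $j\ge2$, an unbiased estimator $\hat R_j$ of $(\pi^{j-1}-1)D_j$ with mass zero and
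$$E\hat R_j(\psi)^2\le(C\rho/j)^jG_0^k(\psi^2). \tag{A5}$$
Indeed, draw $I$ with $P[I=j]=2^{1-j}$ for $j\ge2$, and put $\hat R=2^{I-1}\hat R_I$. Then (A4) follows from Equation (A1) and $\sum_{j\ge2}(2C\rho/j)^j=O(\rho^2)$.

For source $\mathcal S$, take $T=\lceil j/\rho\rceil$ and the results of $j-1$ unsorted groups. Put $\hat R_j=(Y_1^*\cdots Y_{j-1}^*-1)U_j$. This is unbiased, and (A3) gives (A5).

For source $\mathcal P$, take $L=\lceil j/(\rho\lambda)\rceil$ unsorted groups. Form $U_j$ from the $T$ positive groups among them and $8T$ fresh negative groups, with $U_j=0$ if $T=0$. Let $W$ be the number of further unsorted groups up to and including the first positive one. Put
$$\hat R_j=\left\{W-\binom{W+j-1}{j}\right\}(T/L)^jU_j .$$

We first find its mean. Given the $L$ groups, the mean of $(T/L)^jU_j$ is the coefficient of $s^j$ in
$$\bigotimes_{i=1}^k\Big\{G_0+\frac sL\sum_{r=1}^LY_r^*(\mathrm e_{X_{ir}}-G_0)\Big\}.$$
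For every nonempty $A\subset\{1,\dots,k\}$,
$$E\Big[Y_r^*\bigotimes_{i\in A}(\mathrm e_{X_{ir}}-G_0)\Big]=(F-G_0)^{\otimes A},$$
because the same expectation with $1-Y_r^*$ in place of $Y_r^*$ is zero. Expanding the product and collecting factors from the same group therefore gives $E[(T/L)^jU_j]=\pi^jD_j$. The negative binomial series gives $E\binom{W+j-1}{j}=\pi^{-j}$. Hence $E\hat R_j=(\pi^{-1}-\pi^{-j})\pi^jD_j$, as required.

For the second moment, note that
$$0\le W\le\binom{W+j-1}{j},\qquad \binom{W+j-1}{j}^2\le4^j\binom{W+2j-1}{2j}.$$
So the factor in braces in $\hat R_j$ has second moment at most $4^j\pi^{-2j}$. Given their number, the positive groups have joint law at most $(1+C\rho)^T(G_1^k)^T$, by Lemma A1(c). Put $\bar T=L\pi$, so that $cj/\rho\le\bar T\le Cj/\rho$. By (A3),
$$\begin{aligned}E\hat R_j(\psi)^2&\le C^jE\Big[(1+C\rho)^T\Big\{\frac{T}{\bar T^2}+\frac{\rho T^2}{j\bar T^2}\Big\}^j\Big]G_0^k(\psi^2)\\&\le(C\rho/j)^jE\big[(1+C\rho)^T(1+T/\bar T)^{2j}\big]G_0^k(\psi^2).\end{aligned}$$
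The last expectation is at most $Ee^{C\rho T}\le\exp\{\bar T(e^{C\rho}-1)\}=e^{O(j)}$. This proves (A5).

**Step 3. The leading term for source $\mathcal S$.** We construct a random probability measure $M$ with mean $G_1^k$ such that
$$\mathcal N(\psi)^2:=EM(\psi)^2\le(1+C\sqrt\rho)P_+(\psi^2)+C\rho^{-1/2}G_0^k(\psi^21_{\mathcal B}). \tag{A6}$$
Let $\rho_0$ be a small constant. If $\rho>\rho_0$, let $M$ be a product of $k$ independent empirical measures, each formed from a sufficiently large constant number of draws from $G_1$. Lemma A2(b), with $b=G_0$ and $\gamma=1/2$, gives $\mathcal N(\psi)^2\le CG_0^k(\psi^2)$. Then (A6) follows from Lemma A1(d).

Now let $\rho\le\rho_0$. Start from one positive group. Independently for each coordinate, add a second draw from $G_1$ with probability $\sqrt\rho$. Let $M$ be the product of the $k$ empirical measures. Each factor has mean $G_1$, and its variance at $\phi$ is $(1-\sqrt\rho/2)\operatorname{Var}_{G_1}\phi$.

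For integers $r\ge0$ with $r\pi\le\rho^{-1/4}$, put
$$z_r=G_0\{(1+\pi H)^r\},\qquad b_r=z_r^{-1}(1+\pi H)^rG_0,\qquad h_r=dG_1/db_r-1 .$$
Jensen's inequality gives $z_r\ge1$. Since $r\pi|H|\le C\rho^{3/4}$, we have $(1+\pi H)^r=1+O(r\pi|H|)$ and $z_r=1+O(r\pi/k)$. Hence $|h_r|\le C(1+r\pi)(|H|+1/k)$, and so
$$|h_r|\le C\rho^{3/4},\qquad k\,b_r(h_r^2)\le C(1+r\pi)^2\rho .$$
For small $\rho_0$, Lemma A2(b) therefore applies with $b=b_r$ and $\gamma=1-\sqrt\rho/4$. It gives
$$\mathcal N(\psi)^2\le\alpha_rG_0^k(\psi^2Q^{-r}),\qquad \alpha_r=(1-\pi)^r\{1+C(1+r\pi)^2\sqrt\rho\}. \tag{A7}$$
In particular, $r=0$ gives $\mathcal N(\psi)^2\le CG_0^k(\psi^2)$.

Suppose that $\psi$ vanishes on $\mathcal B$. Then $Q\le e^{-\lambda/(4\Lambda)}$ wherever $\psi\ne0$. By the case $r=0$, the inequality in (A7) also holds for $r\pi>\rho^{-1/4}$ if we set $\alpha_r=Ce^{-r\lambda/(4\Lambda)}$ there. Summing geometric series,
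$$\frac{\pi}{1-\pi}\sum_{r\ge1}\alpha_r\le1+C\sqrt\rho+Ce^{-c\rho^{-1/4}}\le1+C\sqrt\rho .$$
Write $\psi=\sum_{r\ge1}\psi_r$, where $\psi_r=\psi(1-Q)Q^{r-1}$. The series converges uniformly, and $\mathcal N$ is a seminorm bounded by the supremum norm. The triangle and Cauchy–Schwarz inequalities give
$$\mathcal N(\psi)^2\le\Big(\sum_{r\ge1}\alpha_r\Big)\sum_{r\ge1}G_0^k(\psi_r^2Q^{-r})=\Big(\sum_{r\ge1}\alpha_r\Big)G_0^k\Big(\psi^2\frac{1-Q}{Q}\Big).$$
By Equation (A1), this is at most $(1+C\sqrt\rho)P_+(\psi^2)$. For general $\psi$, (A6) follows from
$$\mathcal N(\psi)^2\le(1+\sqrt\rho)\,\mathcal N(\psi1_{\mathcal B^c})^2+(1+\rho^{-1/2})\,\mathcal N(\psi1_{\mathcal B})^2 .$$

**Step 4. One positive group.** For source $\mathcal P$, let $M$ be the point mass at the covariate vector of one positive group. Let $B$ be an independent Bernoulli variable with mean $w=\min(1,\rho^{3/2})$. Put
$$S=M+(B/w)\hat R\ \text{ for source }\mathcal S,\qquad S=M-(B/w)\hat R\ \text{ for source }\mathcal P.$$
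The correction $\hat R$ is computed only when $B=1$. In both cases $S$ has total mass one and mean $\Pi$. By independence and (A4),
$$ES(\psi)^2\le(1+\rho)EM(\psi)^2+(\rho^{-1}+w^{-1})E\hat R(\psi)^2\le(1+\rho)EM(\psi)^2+C\sqrt\rho\,G_0^k(\psi^2).$$
Use (A6) and Lemma A1(d) for source $\mathcal S$, and Lemma A1(c) for source $\mathcal P$. We obtain
$$ES(\psi)^2\le V\,\Pi(\psi^2)+\beta(\psi^2),\qquad V=1+C\sqrt\rho .$$
Here $\beta=C\rho^{-1/2}1_{\mathcal B}G_0^k$ for source $\mathcal S$, and $\beta=0$ for source $\mathcal P$. Its mass satisfies $|\beta|\le Ce^{-c/\rho}$, and it vanishes under condition 3.

To remove the factor $V$, let $\bar S$ be the average of $\nu$ independent copies of $S$. If $V\le2$, take $\nu=2$ with probability $2(1-1/V)$ and $\nu=1$ otherwise. If $V>2$, take $\nu=\lceil V\rceil$. Then $E(1/\nu)\le1/V$. With $\psi_0=\psi-\Pi(\psi)$,
$$E\bar S(\psi)^2=\Pi(\psi)^2+E(1/\nu)\,ES(\psi_0)^2\le\Pi(\psi^2)+\beta(\psi_0^2)\le(\Pi+\beta')(\psi^2), \tag{A8}$$
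where $\beta'=2\beta+2|\beta|\Pi$ has mass $4|\beta|$.

**Step 5. Transferring the estimator.** By convexity we may take $\hat\tau$ to be nonrandomised. The vector $\mathbf Y^*$ of results of the base groups has the same law in both experiments. Replace each negative base group by the point mass at its covariate vector. Replace each positive base group by an independent $\bar S$, whose first copy of $M$ starts from that group. Let $\tau^\circ$ be the integral of $\hat\tau(\mathbf Y^*,\cdot)$ against the product of these measures.

This product has mass one. Conditionally on $\mathbf Y^*$, apply Lemma A2(a) and (A8) to each coordinate of $\hat\tau-\tau(\theta)$ in an orthonormal basis, and add. If class $l$ has $T_l$ positive base groups, this gives
$$E\|\tau^\circ-\tau(\theta)\|^2\le E\|\hat\tau-\tau(\theta)\|^2+D^2\Big\{E\prod_l(1+4|\beta_l|)^{T_l}-1\Big\}.$$
The risk on the right is computed in the experiment to which $\hat\tau$ belongs. The term in braces is at most $e^z-1$, where $z=4\sum_lJ_l\lambda_l|\beta_l|$. If $z\le1$, this is at most $2z$. If $z>1$, Equation (2) is trivial, since no risk exceeds $D^2$.

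**Step 6. The number of extra groups.** Work within one class. We may assume $J\lambda\rho^{3/2}\ge1$, since otherwise Equation (2) is trivial. Define the cost $\xi$ of a base group as the number of positive and negative groups it requests, plus $\lambda$ times the number of unsorted groups it requests. For source $\mathcal S$, a single draw from $G_1$ counts as $1/k$ of a positive group. The $J$ costs are i.i.d., and vanish for negative base groups.

Consider a positive base group. Apart from corrections, its cost is at most $C$ and has mean at most $C\sqrt\rho$. Each of its at most $C$ copies of $S$ calls for a correction with probability $w$. A correction costs $\xi_1\le CI/\rho$ for source $\mathcal S$, and $\xi_1\le C(I/\rho+T+\lambda W)$ for source $\mathcal P$. The variables $I$ and $\lambda W$ have uniformly exponential tails. Given $I$, the variable $T$ is binomial with mean at most $CI/\rho$. Hence $Ee^{c_2\rho\xi_1}\le C$ for a small constant $c_2$, and
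$$Ee^{c_2\rho\xi}\le1+C\lambda\rho^{3/2}.$$
By Markov's inequality, for a large constant $A$, the total cost exceeds $A\sqrt\rho\lambda J$ with probability at most $e^{-J\lambda\rho^{3/2}}$.

Supply each of the three streams from its own $\lfloor A'\sqrt\rho J\rfloor$ extra groups, where $A'$ is a larger constant. By Lemma A1(a) and Chernoff's inequality, each stream can meet a cost of $A\sqrt\rho\lambda J$, except with probability $Ce^{-c\sqrt\rho\lambda J}$. So the probability that some stream runs out is at most $Ce^{-cJ\lambda\rho^{3/2}}$.

If no stream in any class runs out, let $\tilde\tau$ be the projection of $\tau^\circ$ onto the convex set containing the target. Otherwise let $\tilde\tau$ be a fixed point of that set. Projection does not increase the loss, so Equation (2) follows from Step 5. ∎

*Proof of Corollary 2.2* For $\rho=(\log n)^{-2}$, both terms in braces in Equation (2) are $O(n^{-r})$ for every $r$. Apply the theorem in each direction, and take suprema or prior averages.

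If $\delta$ is known, so is $\pi$. An i.i.d. pair is then a Bernoulli($\pi$) label $W$ followed by a draw from $G_W$. Either data set can be generated from the other by drawing new labels and filling in covariates from the available samples of $G_0$ and $G_1$. With a proportion $C\sqrt\rho$ of extra observations, Chernoff's inequality bounds the probability of a shortage by $Ce^{-cn\rho}$. ∎

## Appendix 4. Proof of Theorem 2.3

(a) The $G_0^k$-densities of the $D_j$ are orthogonal, with squared norms $\binom kjG_0(H^2)^j$. By Equation (A1) and Lemma A1, the chi-squared divergence for one group is at most
$$C\pi\sum_{j\ge2}(C\rho)^j/j!\le C\lambda\rho^2 .$$
This bounds the Kullback–Leibler divergence, which adds over groups. Pinsker's inequality gives the result.

(b) The densities of $G_0$ and $G_1$ are $1+v_0\sigma$ and $1+v_1\sigma$, where $v_0=-\delta_0/(2q_*)$ and $v_1=-(1-\pi)v_0/\pi$. Both coefficients are $O(1/k)$, and $\mu=kv_1$ lies in $[c,C]$. Put $s_j=\sum_i\sigma(X_{ij})$. Under $P_+$,
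$$Es_j=\mu,\qquad E\,\sigma(X_{1j})\sigma(X_{2j})=-(1-\pi)v_0^2/\pi\le0 .$$
Therefore $E(s_j-\mu)^2\le k-\mu^2$. Also $E(s_j-\mu)^4\le Ck^2$, by Lemma A1(c).

Divide $[0,1/2)$ into $m$ equal cells. As a prior, give $\sigma$ independent uniform signs on these cells, and set $\sigma(x+1/2)=-\sigma(x)$. Call points *separated* if their residues modulo 1/2 lie in different cells. Let $m\to\infty$ with everything else fixed. In either experiment, the covariates are separated with probability tending to one, uniformly in $\sigma$.

For a data set of $J$ groups, let $E_\sigma$ be the event that its covariates are separated, that it has $T\ge J\pi/2$ positive groups, and that
$$T^{-1}\sum_{j:Y_j^*=1}(s_j-\mu)^2\le k-\mu^2/2 .$$
By Chebyshev's inequality, $E_\sigma$ has probability at least $1-Ck^2/(J\lambda)-o(1)$ in $\mathcal P(J)$.

Now condition on separated data from $\mathcal S(J')$ and on the output of the kernel. The cell signs are then independent, with means $O(1/k)$. Suppose that the output meets the first two requirements of $E_\sigma$. Its sums $s_j$ are then independent, with $E(s_j-\mu)^2\ge k-C/k$ and $E(s_j-\mu)^4\le Ck^2$. For large $k$, Chebyshev's inequality bounds the conditional probability of the third requirement by $Ck^2/(J\lambda)$.

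The two probabilities of $E_\sigma$ thus differ by at least $1-Ck^2/(J\lambda)-o(1)$ on average over the prior. Let $m\to\infty$. ∎

## Appendix 5. Proof of Theorem 3.1

Constants are now universal. Put
$$n^*(e)=\max\{m^{1/2}e^{-2},\ \min(m^{7/8}e^{-1},m^{6/7}e^{-8/7})\}.$$
Part (a) states that $kJ^*(k)\asymp n^*(\varepsilon\delta_0)$.

**Upper bound.** We use Theorem 1.1 of Canonne et al. (2018). It gives a test based on $O(n^*(e))$ i.i.d. copies of a vector $(A,W,X)$, with $A,W$ binary and $X\in\{1,\dots,m\}$. With error probabilities at most 1/3, the test distinguishes conditional independence of $A$ and $W$ given $X$ from total variation distance at least $e$ to every such law. A majority vote reduces the errors to 1/10.

Let $Z=4-\delta_1-\delta_2$. Consider the law that gives mass $F_a(x)/Z$ to $(a,1,x)$ and mass $F_a(x)q_a(x)/Z$ to $(a,0,x)$. It is conditionally independent when $p_1=p_2$.

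For nonnegative $2\times2$ tables, the determinant divided by the total vanishes under independence. Its partial derivatives are bounded by one in absolute value. So the $\ell_1$ distance from our law to conditional independence is at least
$$\sum_x\frac{F_1(x)F_2(x)|p_1(x)-p_2(x)|}{2Z\{F_1(x)+F_2(x)\}},$$
where empty strata contribute zero. Under Equation (3) this is at least $\varepsilon\delta_0/16$. Hence $n=\lceil Cn^*(\varepsilon\delta_0)\rceil$ draws from this law suffice.

To generate them, divide the $J$ groups of population $a$ into three equal parts.

- The first part supplies i.i.d. draws from $F_a$.
- The negative groups of the second part supply i.i.d. draws from $q_aF_a/(1-\delta_a)$.
- The third part gives $\hat\delta_a=\min\{\delta_0,1-(1-\hat\pi_a)^{1/k}\}$, where $\hat\pi_a$ is its proportion of positive groups.

The estimate is a $C/k$-Lipschitz function of $\hat\pi_a$, so $E(\hat\delta_a-\delta_a)^2\le C/(Jk^2)$. Draw $n$ pairs $(A,W)$ using $\hat\delta_a$ in place of $\delta_a$, and attach covariates from the first two parts. By Pinsker's inequality, estimating $\delta_a$ causes a total variation error of at most $C\{n/(Jk^2)\}^{1/2}$. When $J$ is a large multiple of $n/k$, this error and the probability of a shortage of covariates are both below 1/10. This proves the upper bound.

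**Lower bound: reduction to independent counts.** Put $\delta=\delta_0/2$, and call the strata $1,\dots,m-2$ *active*. We shall specify $F_a$ and $p_a\in[\delta_0/4,1/2]$ on the active strata only. Call a specification *admissible* if, for $a=1,2$,
$$\sum_{x\le m-2}F_a(x)\le s_0,\qquad\sum_{x\le m-2}F_a(x)|p_a(x)-\delta|\le\delta_0/8,$$
where $s_0\le1/2$ is a small constant. Put the remaining mass of $F_a$ on stratum $m-2+a$. On that stratum give both curves the value that makes $\delta_a=\delta$. This value lies in $[\delta_0/4,3\delta_0/4]$. Conditions 1–3 then hold with $\Lambda=\rho=4$.

Suppose that a test based on $J$ groups per population has errors at most 1/3. A majority vote over a large constant number of repetitions reduces them to 0.01. It also makes the remainder in Equation (2) at most 0.01. Apply Theorem 2.1 to the admissible parameters in the two hypotheses, with $\tau$ the indicator of the alternative, and reject when $\tilde\tau>1/2$. This gives a semi-local test with errors at most 0.1, based on $J'\le CJ$ groups per population.

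Since $\pi$ is fixed, the group results can be simulated. So the test can be run on $n=kJ'$ draws from each of the laws $G_0$ and $G_1$ of each population. Each of these four laws gives mass at most $Cs_0$ to the active strata. The total variation distance between Binomial$(n,s)$ and Poisson$(ns)$ is at most $s$ (Barbour and Hall 1984). For small $s_0$, the active counts, which are sufficient, are therefore within distance 0.01 of independent Poisson counts with means
$$nF_a(x)\frac{q_a(x)}{1-\delta},\qquad nF_a(x)\frac{1-(1-\delta)^{k-1}q_a(x)}{\pi},\qquad a=1,2. \tag{A9}$$
These means are linear in $F_a(x)$ and $F_a(x)p_a(x)$, and are of exact order $nF_a(x)$.

Take two priors that give probability at least 0.95 to admissible nulls and to admissible alternatives, respectively. The corresponding Poisson mixtures must then be at total variation distance at least $1-2(0.1+0.01+0.05)>1/2$. So their chi-squared divergence is at least 1. We apply this to two pairs of priors.

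**First pair of priors.** As in Paninski (2008), we use random signs. On the active strata let
$$F_a(x)=s_0/m,\qquad p_2(x)=\delta,\qquad p_1(x)=\delta+2\varepsilon\delta_0t_x/s_0 .$$
Under the null $t_x=0$, and under the alternative the $t_x$ are independent uniform signs. For small $\varepsilon_0$ both are admissible, and the alternative satisfies Equation (3). The chi-squared divergence equals $(\cosh z)^{m-2}-1$, for some $0\le z\le Cn(\varepsilon\delta_0)^2/m$. Hence $n\ge c\sqrt m/(\varepsilon\delta_0)^2$.

**Second pair of priors.** We adapt the heavy and light strata, and the matching of three moments, of Canonne et al. (2018). Put $h=(s_0/200)\min(1,n/m)$ and $u=240\varepsilon\delta_0/m$. Independently, each active stratum is *heavy* with probability $h$, and then $F_1=F_2=1/n$ and $p_1=p_2=\delta$ there. Otherwise it is *light*, and there
$$F_1=(3+t)u,\qquad F_2=u,\qquad p_1=\frac{2}{5(3+t)},\qquad p_2=\frac{3-t}{20}.$$
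Under the null, $t=\pm1$ with equal probabilities. Under the alternative, $t=-2,0,2$ with probabilities $1/8,3/4,1/8$. These two laws have the same first three moments.

The difference $p_1-p_2=(t^2-1)/\{20(3+t)\}$ is zero under the null, and at least 1/60 in absolute value under the alternative. By Markov's inequality, with probability at least 0.98, the heavy strata have total mass at most $s_0/2$ and at least $m/4$ strata are light. The light strata have total mass at most $1200\varepsilon\delta_0$. So the priors meet our requirements for small $\varepsilon_0$.

Put $v=nu$. If $v>1$, then $n\ge cm/(\varepsilon\delta_0)$, which is enough. Suppose that $v\le1$. In a light stratum, the four means (A9) are $\mu_i(t)=v(\alpha_i+\gamma_it)$, with bounded coefficients. In a heavy stratum they are numbers $\mu_i^0\in[c,C]$.

Let $\zeta$ be the difference between the two laws of $t$. Bound the null probabilities of the counts from below by their heavy component. The chi-squared divergence in one stratum is then at most
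$$h^{-1}\iint\exp\Big[\sum_{i=1}^4\frac{\{\mu_i(t)-\mu_i^0\}\{\mu_i(t')-\mu_i^0\}}{\mu_i^0}\Big]\,d\zeta(t)\,d\zeta(t').$$
The measure $\zeta$ annihilates cubic polynomials, and the derivative $\partial_t^4\partial_{t'}^4$ of the integrand is $O(v^8)$ on $[-2,2]^2$. Taylor's theorem in each variable bounds the expression by $Cv^8/h$. The strata are independent, so we must have $mv^8/h\ge c$. This gives
$$n\ge c\min\{m^{7/8}(\varepsilon\delta_0)^{-1},\ m^{6/7}(\varepsilon\delta_0)^{-8/7}\}.$$
Together with the first pair of priors and $n\le CkJ$, this proves (a).

**Individual testing.** With $n$ individuals per population, the same Poisson approximation applies directly. The means are now $nF_a(x)p_a(x)$ and $nF_a(x)q_a(x)$. For the first pair of priors, $z\le Cn\varepsilon^2\delta_0/m$, so $n\delta_0\ge c\sqrt m/\varepsilon^2$.

In the second pair, give heavy strata $p_1=p_2=1/4$, and take $h=(s_0/2000)\min(1,n\delta_0/m)$. Their total mass is at most $s_0\delta_0/20$ with probability at least 0.99, so the priors still meet our requirements. The heavy means again lie in $[c,C]$. Hence either $v>1$ or $mv^8/h\ge c$. In both cases $n\delta_0\ge c\min(m^{7/8}\varepsilon^{-1},m^{6/7}\varepsilon^{-8/7})$, which proves (b). ∎
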